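# Error bounds without exponential constants for continuous-time linear programming problems with nonnegative, relatively continuous data

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu (2020) discretized the continuous-time linear programming problem with time-dependent matrices. His error bound grows exponentially with the time horizon and with the reciprocal of the size of the constraint matrix $B$. For the same discretization, with equal cells between consecutive breakpoints, we prove a bound without this exponential. We assume that the matrices and the right-hand side are nonnegative, and that the data have a modulus of continuity in a relative sense. For a nonnegative objective, a linear modulus and a finite optimal value $V$, the relative error with $n$ cells is $O(\log^2(2+n+V)/n)$. The constant is polynomial in the numbers of variables and breakpoints, the slope of the modulus, and the logarithm of the range of the data. No lower bound for the entries of $B$ enters, and $B$ may have zero columns. The factor $(\log V)^2/n$ cannot be improved by any step function. For piecewise affine rational data of this kind, relative accuracy $\epsilon$ is reached in time polynomial in the input length, $\log(2+V)$ and $1/\epsilon$. Objectives of either sign are also covered, with the error measured against the optimal gross revenue.

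**Keywords:** continuous-time linear programming problems; discretized problems; relative error bound; time change; approximation scheme

**Mathematics Subject Classification:** 90C05, 90C46, 90C60

## 1. Introduction

Continuous-time linear programming goes back to the bottleneck models of Bellman [3]. Duality theorems were proved by Tyndall [12] for constant matrices and by Levinson [9] for continuous time-dependent matrices. Grinold [7] treated a class of bounded measurable data, and Wu [14] treated piecewise continuous data.

Most algorithms concern constant matrices. Pullan [10] and Weiss [13] solved separated problems, and Shindin and Weiss [11] gave a simplex-type algorithm for a wider class with constant coefficients. Fleischer and Sethuraman [5] obtained polynomial approximation algorithms for separated problems arising from flows with holding costs. For data that vary polynomially in time, Bampou and Kuhn [2] and Ahmadi and El Khadir [1] studied convergent approximations by polynomials.

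Time discretization of bottleneck problems was introduced by Buie and Abrham [4]. Wu developed it for piecewise continuous data, first with constant matrices [15] and then with time-dependent matrices [16]. The last paper is the closest to ours. Its main result, Theorem 4.1, bounds the difference between the optimal value $V$ and the value of a linear program $(\mathrm P_n)$ by an explicit quantity $\varepsilon_n\to0$.

The formula for $\varepsilon_n$ contains the factor $\exp(\mathfrak k(T-t)/\mathfrak b)$. Here $\mathfrak k$ is an upper bound for the column sums of the kernel $K$, and $\mathfrak b$ is a lower bound for the column sums of $B$. Because of this factor, a fixed relative accuracy may be certified only after exponentially many subdivisions. Already for one variable and constant data, $\varepsilon_n$ can be of order $V^2\log V/n$ while the true error is of order $V\log^2V/n$.

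The purpose of this paper is to remove the exponential. Let there be $q$ variables and $r$ intervals of continuity, each divided into $N$ equal cells, and put $m=rq$. Suppose that all data are nonnegative, that $V<\infty$, and that the relative modulus of Definition 2.1 satisfies $\omega(\eta)\le L\eta/2$ for $\eta\le1/L$, where $L\ge2$. We prove

$$0\le V-V(\mathrm P_n)\le C\,\frac{L\,\big[m\log(2+V)+m^2\log\kappa+m^2L\log (2N)\big]^2}{N}\;V. \tag{1.1}$$

The constant $C$ is absolute. The number $\kappa$ measures the range of the data and involves no lower bound for $B$. Theorem 4.1 gives an explicit formula for a general relative modulus and an objective of either sign. It also gives feasible primal and dual solutions whose objective values differ by at most that formula.

Our continuity assumption is stronger than that of [16], although it holds in the numerical example given there. It cannot be replaced by ordinary Lipschitz continuity (Example 6.3). For the remaining data of [16] with nonnegative right-hand side, the exponential multiplies only the distance to relatively continuous data (Proposition 5.1).

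Two ideas are borrowed. Enclosing the optimal value between two different linear programs follows Pullan [10]. Paying for a coarse grid by stretching time and scaling down a solution is used by Fleischer and Skutella [6] for flows over time. In our problem a constant scaling does not suffice, because losses compound through the integral term. We therefore let both the clock and the scaling follow the logarithmic growth of the solution, after removing growth that the objective does not need.

Section 2 states the problem and the assumptions. Section 3 introduces the discretized problems, and Section 4 proves the error bound. Section 5 derives rates of convergence. Section 6 contains the computational procedure and examples showing the limits of the result.

## 2. Formulation and motivation

We consider the problem

$$\text{(CLP)}\qquad \max\int_0^T a(t)^\top z(t)\,dt\quad\text{subject to}\quad B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds,\quad z(t)\ge0,$$

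and its dual

$$\text{(DCLP)}\qquad \min\int_0^T c(t)^\top w(t)\,dt\quad\text{subject to}\quad B(t)^\top w(t)\ge a(t)+\int_t^TK(s,t)^\top w(s)\,ds,\quad w(t)\ge0.$$

Here $z\in L^2_q[0,T]$ and $w\in L^2_p[0,T]$, and inequalities are entrywise. The data are bounded Borel functions with

$$B\ge0,\qquad K\ge0,\qquad c\ge0.$$

We write $V(\cdot)$ for the supremum or infimum of a problem. Fubini's theorem gives $V(\mathrm{CLP})\le V(\mathrm{DCLP})$. The condition $c\ge0$ is not listed in [16], but the main theorem there fails without it (Example 6.4).

The results of [16] rest on two further conditions:

- **(W1)** every column of $B(t)$ has a positive entry;
- **(W2)** every positive entry of $B(t)$ is at least a constant $\sigma>0$.

We do not assume (W1). Our assumptions imply (W2) away from the breakpoints, but $\sigma$ does not appear in the bound.

Constraints are understood almost everywhere. Requiring them everywhere does not change the primal value, since $z$ can be set to zero on a null set. Under (W1) the same holds for the dual value, since $w$ can be enlarged on a null set.

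Let $0=d_0<\dots<d_r=T$ be the breakpoints. After an affine change of time on each interval, we may assume $d_\nu=\nu$. This multiplies $a(s)$ and $K(t,s)$ by the original length of the interval containing $s$. We call $I_\nu=(\nu-1,\nu)$ a *piece*. Its *local coordinate* is $t-\nu+1$.

We fix a decomposition

$$a=u-v,\qquad u\ge0,\quad v\ge0,$$

into revenue and cost. The main case is $v=0$. A *component* is the restriction of an entry of $u$, $v$, $c$ or $B$ to a piece, or of an entry of $K$ to a square $I_\nu\times I_\mu$ with $\mu\le\nu$.

For $0<\eta<1$, we write $t\to_\eta\tau$ if $\tau=(1-\eta)t+\eta t_0$ for some $t_0$ in the piece containing $t$. In local coordinates this means

$$\tau>(1-\eta)t\quad\text{and}\quad1-\tau>(1-\eta)(1-t). \tag{2.1}$$

In particular, $t\to_\eta t$.

**Definition 2.1.** The *relative modulus* $\omega(\eta)$ is the least $\omega\in[0,\infty]$ such that $t\to_\eta\tau$ and $s\to_\eta\varsigma$ imply, for all components,

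$$u(\tau)\ge e^{-\omega}u(t),\qquad c(\tau)\ge e^{-\omega}c(t),\qquad K(\tau,\varsigma)\ge e^{-\omega}K(t,s),$$

$$e^{-\omega}B(\tau)\le B(t),\qquad e^{-\omega}v(\tau)\le v(t).$$

We put $\omega(\eta)=\infty$ for $\eta\ge1$.

The function $\omega$ is nondecreasing. Our standing assumptions are the following.

- **(A1)** There is a number $L\ge2$ with $\omega(1/L)\le\log2$.
- **(A2)** The number $\kappa\ge1$ is an upper bound for all components. Every nonzero component of $u$, $c$ and $K$ has supremum at least $1/\kappa$.

Assumption (A2) only fixes notation. The original horizon enters our estimates through $\log\kappa$ and through the optimal value.

**Remark 2.1.** If each component is zero or has a Lipschitz logarithm, then $\omega(\eta)=O(\eta)$. By (2.1), this remains true when components of $u$, $c$ and $K$ are multiplied by nonnegative powers of the distances to the ends of the pieces. The inequalities for these components are also preserved under sums.

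Hence $u$ and $c$ may be any nonnegative functions that are analytic on the closed pieces, once their isolated zeros are made breakpoints. The entries of $K$ may be finite sums of products of such functions. This covers the example in [16, Section 6.4] with $v=0$. A piecewise Lipschitz $a$ of either sign is covered by taking $v$ to be a large constant.

**Lemma 2.1.** *For $0<\eta<1$ we have $e^{-\omega(\eta)}\ge\frac12(1-\eta)^L$. Every nonzero component of $B$ has a positive infimum.*

*Proof.* Let $k=\lceil\log(1-\eta)/\log(1-1/L)\rceil$, so that $k\le1-L\log(1-\eta)$. A homothety of ratio $1-\eta$ is a composition of $k$ homotheties with the same center and ratio at least $1-1/L$. By (A1), $e^{-\omega(\eta)}\ge2^{-k}\ge\frac12(1-\eta)^L$.

Suppose that $B_{ij}(\tau)>0$, and let $d$ be the distance from $\tau$ to the nearer end of its piece. Then $t\to_{1-d}\tau$ for all $t$ in that piece, so $B_{ij}(t)\ge\frac12d^LB_{ij}(\tau)$. ∎

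## 3. Discretization

Divide each piece into $N\ge2q+5$ open cells of length $h=1/N$. Denote the cells, in increasing order, by $E_1,\dots,E_n$, where $n=rN$. The *position* of a cell is its number $1,\dots,N$ within its piece. Put

$$m=rq,\qquad b=q+2,\qquad\Lambda=2\kappa N^{L+1}.$$

Cells in positions $2,\dots,N-1$ are called *inner*. Cells in positions $b+1,\dots,N-b$ are called *working*.

Let $a_l$, $c_l$ and $K_{lk}$ be the entrywise infima of $a$, $c$ and $K$ over the closure of $E_l$ or of $E_l\times E_k$. Let $B_l$ be the corresponding supremum of $B$. The discretized problem of [16] is

$$(\mathrm P_n)\qquad\max\ h\sum_{l=1}^na_l^\top x_l\quad\text{subject to}\quad B_lx_l\le S_l(x):=c_l+h\sum_{k<l}K_{lk}x_k,\quad x_l\ge0.$$

The solutions that we construct in Sections 3 and 4 vanish outside the inner cells. The convention at the breakpoints is therefore immaterial, and open cells could be used instead. We denote by $W_n$ the value of $(\mathrm P_n)$ with $a$ replaced by $u$. If $v=0$, then $W_n=V(\mathrm P_n)$.

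For an upper bound we first identify the variables that can be started. Call a pair $(\nu,i)$ with $1\le i\le p$ a *good*, and a pair $(\nu,j)$ with $1\le j\le q$ an *activity*.

- The good $(\nu,i)$ is *endowed* if $c_i\not\equiv0$ on $I_\nu$.
- The activity $(\nu,j)$ *uses* $(\nu,i)$ if $B_{ij}\not\equiv0$ on $I_\nu$.
- The activity $(\mu,j)$ *supplies* $(\nu,i)$ if $\mu\le\nu$ and $K_{ij}\not\equiv0$ on $I_\nu\times I_\mu$.

The *available* goods and activities form the smallest sets closed under two rules. A good is available if it is endowed or is supplied by an available activity. An activity is available if all goods that it uses are available.

Let $\bar a,\bar u,\bar c,\bar K$ denote suprema, and $\underline B,\underline v$ infima, over the open cells or their products. We regard these both as arrays and as step functions. Define

$$(\mathrm Q_n)\qquad\max\ h\sum_{l=1}^n\bar a_l^\top z_l\quad\text{subject to}\quad\underline B_lz_l\le\bar c_l+h\sum_{k\le l}\bar K_{lk}z_k,\quad z_l\ge0,$$

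where the variables of unavailable activities are fixed at zero. Both linear programs have the feasible solution $0$.

**Proposition 3.1.** *We have*

$$V(\mathrm P_n)\le V(\mathrm{CLP})\le V(\mathrm{DCLP})\le V(\mathrm Q_n).$$

*The step function of any feasible solution of $(\mathrm P_n)$ is feasible for* (CLP), *with at least the same objective value. If $V(\mathrm Q_n)<\infty$, an optimal dual solution of $(\mathrm Q_n)$ yields a feasible solution of* (DCLP) *with objective value at most $V(\mathrm Q_n)$.*

*Proof.* The statement about $(\mathrm P_n)$ follows from the definitions and $K\ge0$, as in [16, Proposition 3.3].

Let $V(\mathrm Q_n)<\infty$. Linear programming duality gives $w_l\ge0$ with $h\sum_l\bar c_l^\top w_l=V(\mathrm Q_n)$ and

$$(\underline B_l^\top w_l)_j\ge\bar a_{lj}+h\sum_{k\ge l}(\bar K_{kl}^\top w_k)_j$$

for all available activities. The step function $w$ therefore satisfies the constraints of (DCLP) that belong to available activities, and $\int c^\top w\le V(\mathrm Q_n)$.

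If some activity is unavailable, we use an exponential correction of the kind employed in [9, 16]. Let $\sigma>0$ be a lower bound for the nonzero components of $B$, and put $f(t)=Me^{p\kappa(T-t)/\sigma}$. Add $f$ to $w_i$ on $I_\nu$ for every unavailable good $(\nu,i)$.

Such a good is neither endowed nor supplied by an available activity. Thus the objective is unchanged, and the constraints already verified remain valid. Every unavailable activity uses an unavailable good, so the slack in its constraint increases by at least

$$\sigma f(t)-p\kappa\int_t^Tf(s)\,ds=\sigma M.$$

For large $M$, all constraints hold. ∎

Let $\pi$ be the step function that equals $\ell^L$ on cells in position $\ell$. Then $1\le\pi\le N^L$.

**Lemma 3.1.** *The following statements hold.*

(i) *A nonzero component of $u$, $c$ or $K$ has infimum at least $1/(h\Lambda)$ on every closed inner cell, or product of such cells, in its domain. It has supremum at least $1/(h\Lambda)$ on every cell, or product of cells, in its domain.*

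(ii) *If $s'\le s\le t$ are not grid points and $s',s$ lie in the same piece, then*

$$\bar K(t,s')\ge\frac{\pi(s')}{2\pi(s)}\,\bar K(t,s).$$

*Proof.* If $\tau$ has distance at least $d$ from both ends of its piece, then $t\to_{1-d}\tau$ for all $t$ in that piece. By Lemma 2.1 and (A2), a nonzero component is at least $d^L/(2\kappa)$ when its arguments are such points. On inner cells we can take $d=h$. Every cell contains points for which $d$ can be taken arbitrarily close to $h$. This proves (i).

For (ii), let $\ell'\le\ell$ be the positions of the cells containing $s'$ and $s$. We may assume $\ell'<\ell$. Let $s_1$ be any point of the cell in position $\ell$. By (2.1), $s_1\to_{1-\ell'/\ell}\varsigma$ for all $\varsigma$ sufficiently near the right end of the cell in position $\ell'$. Apply Lemma 2.1 with the first argument of $K$ fixed, and take suprema. ∎

The next solution creates a small stock of every available good.

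**Proposition 3.2.** *There is a feasible solution $x^0$ of $(\mathrm P_n)$ that vanishes on the working cells, has objective value at least $-1$, and satisfies*

$$S_l(x^0)_i\ge\Lambda^{-2m-1} \tag{3.1}$$

*for every working cell $E_l\subset I_\nu$ and every available good $(\nu,i)$. If some available activity has a nonzero revenue component, then $W_n\ge\Lambda^{-2m-1}$.*

*Proof.* Availability in a piece depends only on that piece and the earlier ones. We can therefore list the available activities, piece by piece, so that every good used by one of them is endowed or is supplied by an activity listed earlier. Assign them distinct cells in this order, using positions $2,\dots,q+1$ of their pieces. Run the $k$th activity in its cell at level $\Lambda^{-2k}$, and set all other variables to zero.

In that cell, the $k$th activity requires at most $\kappa\Lambda^{-2k}\le\Lambda^{-2k+1}$ of each good that it uses. By Lemma 3.1(i), the corresponding right-hand side is at least $\Lambda^{-1}\Lambda^{-2(k-1)}$. Hence $x^0$ is feasible.

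Since $k\le m$, the same lemma gives (3.1) and the bound for $W_n$. The objective value is at least $-\kappa\sum_{k\ge1}\Lambda^{-2k}\ge-1$. ∎

## 4. Analytic formula of the error bound

We shall convert a feasible solution of $(\mathrm Q_n)$ into a feasible solution of $(\mathrm P_n)$. Fix $W\ge\Lambda^{-2m-1}$ and put

$$G=2m\big[\log(1+W)+(6m+5)\log\Lambda\big],\qquad\eta=\frac{3G}N,\qquad\rho=3G\big(\eta+\omega(\eta)\big). \tag{4.1}$$

Until Theorem 4.1 we assume $\rho<1/2$. We abbreviate

$$\omega=\omega(\eta),\qquad\alpha=2(\eta+\omega),\qquad\delta=\Lambda^{-4m-3}.$$

Since $G\ge15m$, we have

$$2b\le G,\qquad\eta<\tfrac12,\qquad\frac2\Lambda\le\alpha<1,\qquad\alpha(G+3)\le\rho. \tag{4.2}$$

The first lemma removes unnecessary growth.

**Lemma 4.1.** *Let $z$ be the step function of a feasible solution of $(\mathrm Q_n)$ with $\int_0^T\bar u^\top z\le W$. There are a step function $y$ and a bounded, piecewise continuous function $\gamma\ge0$ such that*

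$$0\le y\le z,\qquad\bar u^\top y=\bar u^\top z,\qquad\int_0^T\gamma\le G.$$

*Moreover, the function*

$$Y(t,s)=\delta\mathbf 1+\bar c(t)+\int_0^s\bar K(t,s')y(s')\,ds'\qquad(0\le s\le t)$$

*satisfies, for $s$ and $t$ outside a finite set,*

$$\bar K(t,s)y(s)\le\gamma(s)Y(t,s), \tag{4.3}$$

$$\underline B(t)y(t)\le(1+h\gamma(t))\,Y(t,t). \tag{4.4}$$

*Proof.* Put $M_k=(1+W)\Lambda^{2(m-k)+1}$ for $0\le k\le m$. The *amount* of the activity $(\nu,j)$ at time $t$ is $\int_{I_\nu\cap(0,t)}z_j$.

Let time run forward. Whenever exactly $k$ activities have been stopped and another one has amount at least $M_k$, stop that activity as well. Repeat this at the same instant for as long as the rule applies. Let $y$ agree with $z$, except that each activity is zero after it has been stopped.

At a time when exactly $k$ activities are stopped, each running activity has amount less than $M_k$. If $k\ge1$, each stopped activity has accumulated at least $M_{k-1}$ in $y$. By continuity of the amounts, no activity accumulates more than $M_0$ in $y$.

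By Lemma 3.1(i), an activity with a nonzero revenue component has total amount at most $h\Lambda W<M_m$. It is never stopped, so $\bar u^\top y=\bar u^\top z$.

For $s\in I_\nu$, define

$$D_j(s)=\frac\delta\kappa+\int_{\nu-1}^s\pi y_j,\qquad\gamma(s)=\sum_{j=1}^q\frac{2\pi(s)y_j(s)}{D_j(s)}.$$

Each summand is the derivative of $2\log D_j$. Therefore

$$\int_0^T\gamma\le2m\log\Big(1+\frac{\kappa N^LM_0}\delta\Big)\le2m\log\frac{\Lambda M_0}\delta=G.$$

By Lemma 3.1(ii), together with $\bar K_{ij}\le\kappa$ and $\pi\ge1$, we have

$$Y_i(t,s)\ge\frac{\bar K_{ij}(t,s)}{2\pi(s)}D_j(s)\quad\text{for every }j.$$

Multiplying by $2\pi(s)y_j(s)/D_j(s)$ and summing over $j$ gives (4.3).

To prove (4.4), let $t\in E_l\subset I_\nu$ be different from the stopping times, and fix a row $i$. Let $k$ be the number of activities stopped before $t$. There are two cases.

- Suppose that no stopped activity supplies $(\nu,i)$. Then $y$ and $z$ agree up to time $t$ in every activity that supplies this good. Since $z$ is constant on $E_l$, its feasibility gives
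$$(\underline B(t)y(t))_i\le(\underline B_lz_l)_i\le Y_i(t,t)+h\big(\bar K(t,t)y(t)\big)_i.$$
Now apply (4.3) with $s=t$.

- Suppose that a stopped activity supplies $(\nu,i)$. Lemma 3.1(i) gives $hY_i(t,t)\ge M_{k-1}/\Lambda=\Lambda M_k$. Every running activity $(\nu,j)$ satisfies $D_j(t)\le2N^LM_k$, and the stopped ones satisfy $y_j(t)=0$. Hence
$$(\underline B(t)y(t))_i\le\kappa\sum_jy_j(t)\le\kappa N^LM_k\gamma(t)\le h\gamma(t)Y_i(t,t).$$

In both cases (4.4) holds. ∎

The second lemma changes the clock and damps the solution.

**Lemma 4.2.** *Let $y$ be as in Lemma 4.1. There is $x\ge0$, supported on working cells and available activities, such that*

$$B_lx_l\le S_l(x)+\delta\mathbf 1\qquad(l=1,\dots,n), \tag{4.5}$$

$$h\sum_la_l^\top x_l\ge\int_0^T(\bar u-\underline v)^\top y-\alpha(G+2)W. \tag{4.6}$$

*Proof.* Put $g(t)=\int_0^t\gamma$ and $\psi(t)=t+2hg(t)$.

*The change of time.* Divide each piece $I_\nu$ into $N'=N-2b$ consecutive intervals on which $\psi$ has equal increments. Match them in order with the working cells of $I_\nu$. Let $J_l$ be the interval matched with $E_l$, and let $\Delta_l=\int_{J_l}\gamma$. Then

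$$|J_l|+2h\Delta_l=h(1+\xi),\qquad\text{where }1+\xi=\frac{N+2\int_{I_\nu}\gamma}{N-2b}. \tag{4.7}$$

By (4.2), $1/(1+\xi)\ge1-2(b+G)/N\ge1-\eta$. In particular, $\xi\le2\eta$.

Use local coordinates, and let $J_l$ be the $\ell$th interval of its piece. Since $\psi'\ge1$, every $t\in J_l$ satisfies

$$t\le\ell h(1+\xi),\qquad1-t\le(N'-\ell+1)h(1+\xi).$$

Let $t'$ lie in the same cell as $t$, and let $\tau$ lie in the closure of $E_l$. The cell $E_l$ has position $b+\ell$, and $b\ge3$. Hence

$$(1-\eta)t'\le(\ell+1)h<\tau,\qquad(1-\eta)(1-t')\le(N'-\ell+2)h<1-\tau.$$

Thus $t'\to_\eta\tau$. Consequently, for working cells $k<l$ and for $t\in J_l$, $s\in J_k$ off the grid,

$$c_l\ge e^{-\omega}\bar c(t),\quad K_{lk}\ge e^{-\omega}\bar K(t,s),\quad B_l\le e^\omega\underline B(t),\quad a_l\ge e^{-\omega}\bar u(t)-e^\omega\underline v(t). \tag{4.8}$$

The inequalities that do not involve $k$ hold for every working cell.

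*The damping.* Put $\theta(t)=(1-\alpha)e^{-\alpha g(t)}$. Define

$$x_l=\frac1h\int_{J_l}\theta(t)y(t)\,dt$$

on working cells, and $x_l=0$ on all other cells. Inequality (4.3) says that $\partial_sY\le\gamma Y$. Therefore

$$\partial_s\big(e^{-\alpha g(s)}Y(t,s)\big)=e^{-\alpha g(s)}\big(\partial_sY-\alpha\gamma Y\big)\le\theta(s)\,\partial_sY(t,s). \tag{4.9}$$

Let $s_0$ be the left end of $J_l$, and let $t\in J_l$ lie outside the exceptional finite set. The intervals $J_k$ with $k<l$ fill $(0,s_0)$ up to finitely many points. From (4.8) and (4.9) we obtain

$$\begin{aligned}
S_l(x)+\delta\mathbf 1&\ge e^{-\omega}\Big(Y(t,0)+\int_0^{s_0}\theta(s)\,\partial_sY(t,s)\,ds\Big)\\
&\ge e^{-\omega}e^{-\alpha g(s_0)}Y(t,s_0)\\
&\ge e^{-\omega-\Delta_l}e^{-\alpha g(t)}Y(t,t).
\end{aligned}$$

The last step uses $g(s_0)\le g(t)$ and $Y(t,t)\le e^{\Delta_l}Y(t,s_0)$, which follows from (4.3).

By (4.7), $\int_{J_l}(1+h\gamma)=h(1+\xi-\Delta_l)$. Using (4.8) and (4.4), we get

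$$\begin{aligned}
B_lx_l&\le\frac{(1-\alpha)e^\omega}h\int_{J_l}(1+h\gamma(t))\,e^{-\alpha g(t)}Y(t,t)\,dt\\
&\le(1-\alpha)e^{2\omega+\Delta_l}(1+\xi-\Delta_l)\,\big(S_l(x)+\delta\mathbf 1\big).
\end{aligned}$$

Since $1+\xi-\Delta_l\le e^{2\eta-\Delta_l}$, the scalar factor is at most $(1-\alpha)e^\alpha\le1$. This proves (4.5) on the working cells. On the other cells it holds because $x_l=0$.

Finally, $\omega\le\alpha$ and $g\le G$ give $\theta e^\omega\le1$ and $\theta e^{-\omega}\ge1-\alpha(G+2)$. The last inequality of (4.8) now yields (4.6). ∎

**Proposition 4.1.** *If $z$ is feasible for $(\mathrm Q_n)$ and $\int_0^T\bar u^\top z\le W$, then*

$$V(\mathrm P_n)\ge\int_0^T\bar a^\top z-\rho W\qquad\text{and}\qquad W_n\ge\int_0^T\bar u^\top z-\rho W.$$

*Proof.* Take $y$ and $x$ from the two lemmas, and $x^0$ from Proposition 3.2. Put

$$\zeta=\Lambda^{-2m-2},\qquad x^*=(1-\zeta)x+\zeta x^0.$$

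Then $S_l(x^*)=(1-\zeta)S_l(x)+\zeta S_l(x^0)$.

Outside the working cells, $x_l=0$, so the constraints for $x^*$ follow from the feasibility of $x^0$. In a working cell, $x^0_l=0$. For an available good, (3.1) gives $\zeta S_l(x^0)_i\ge\delta$, which absorbs the excess in (4.5). For an unavailable good the left-hand side is zero, because no available activity uses it. Thus $x^*$ is feasible for $(\mathrm P_n)$.

Let $R=\int(\bar u-\underline v)^\top y$. By Lemma 4.1 and $\bar a\le\bar u-\underline v$, we have $\int\bar a^\top z\le R\le W$. The objective value of $x^*$ is at least

$$(1-\zeta)\big(R-\alpha(G+2)W\big)-\zeta\ge R-\alpha(G+2)W-\zeta W-\zeta.$$

Both $\zeta W$ and $\zeta$ are at most $W/\Lambda$. The first assertion now follows from (4.2). The same argument with $v$ replaced by $0$ gives the second. ∎

**Theorem 4.1.** *Let $B,K,c\ge0$, and let* (A1) *and* (A2) *hold. Suppose that $W_n<\infty$, and put*

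$$G_n=2m\big[\log(1+2W_n)+(6m+5)\log(2\kappa N^{L+1})\big],$$

$$\rho_n=3G_n\Big[\frac{3G_n}N+\omega\Big(\frac{3G_n}N\Big)\Big],\qquad\varepsilon_n^*=2\rho_nW_n.$$

*If $\rho_n<1/2$, then the following statements hold.*

(i) *We have*

$$V(\mathrm P_n)\le V(\mathrm{CLP})\le V(\mathrm{DCLP})\le V(\mathrm Q_n)\le V(\mathrm P_n)+\varepsilon_n^*.$$

*In particular, if $v=0$, then $V(\mathrm{CLP})\le(1+2\rho_n)V(\mathrm P_n)$.*

(ii) *Optimal solutions of $(\mathrm P_n)$ and of the dual of $(\mathrm Q_n)$ yield feasible solutions of* (CLP) *and* (DCLP) *whose objective values differ by at most $\varepsilon_n^*$.*

*Proof.* By Proposition 3.1, it suffices to prove the last inequality in the chain. If no available activity has a nonzero revenue component, then $V(\mathrm Q_n)\le0\le V(\mathrm P_n)$, and we are done.

Otherwise, Proposition 3.2 allows us to take $W=2W_n>0$ in (4.1). Then $G=G_n$ and $\rho=\rho_n$.

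We claim that every feasible solution $z$ of $(\mathrm Q_n)$ satisfies $\int\bar u^\top z\le W$. Suppose not. The feasible set is convex and contains $0$, so it contains a point with $\int\bar u^\top z=W$. Proposition 4.1 then gives $W_n\ge(1-\rho_n)W>W_n$, a contradiction.

Hence the first inequality of Proposition 4.1 applies to every feasible $z$. Taking the supremum gives $V(\mathrm Q_n)\le V(\mathrm P_n)+\rho_nW$. ∎

## 5. Convergence of the approximate values

Let $V^+$ be the value of (CLP) with $a$ replaced by $u$. Then $W_n\le V^+$, and $V^+=V(\mathrm{CLP})$ when $v=0$. Under (W1) and (W2), Gronwall's inequality shows that $V^+$ is finite.

**Theorem 5.1.** *Let $B,K,c\ge0$, let* (A1) *and* (A2) *hold, and suppose that $V^+<\infty$.*

(i) *If $\omega(\eta)\log(1/\eta)\to0$ as $\eta\to0$, then $\varepsilon_n^*\to0$ and*

$$\lim_{N\to\infty}V(\mathrm P_n)=V(\mathrm{CLP})=V(\mathrm{DCLP})=\lim_{N\to\infty}V(\mathrm Q_n).$$

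(ii) *If $\omega(\eta)\le L\eta/2$ for $\eta\le1/L$, then*

$$0\le V(\mathrm{CLP})-V(\mathrm P_n)\le\frac{18LG_n^2}N\,V^+. \tag{5.1}$$

*Moreover, for $0<\epsilon<1$ put*

$$A=\frac L\epsilon\big[m\log(2+V^+)+m^2\log\kappa+m^2L\big]^2.$$

*Then $2\rho_n\le\epsilon$ for all $N\ge CA\log^2A$, where $C$ is an absolute constant.*

*Proof.* Since $W_n\le V^+$, we have

$$\log N\le G_n\le4m\log(2+V^+)+22m^2\big(\log\kappa+2L\log(2N)\big). \tag{5.2}$$

For fixed data, $\eta_n=3G_n/N$ therefore tends to zero, and $G_n=O(\log(1/\eta_n))$. Under the assumption of (i), this gives $\rho_n\to0$, and Theorem 4.1 applies.

For (ii), suppose first that $18LG_n^2<N$. Then $\eta_n\le1/L$ and

$$2\rho_n\le\frac{18G_n^2}N\Big(1+\frac L2\Big)\le\frac{18LG_n^2}N<1.$$

Theorem 4.1 gives (5.1). If $18LG_n^2\ge N$, then (5.1) follows from $V(\mathrm{CLP})\le V^+$ and $V(\mathrm P_n)\ge0$.

Finally, (5.2) gives $18LG_n^2/N\le C'\epsilon A\log^2(2N)/N$ with an absolute constant $C'$. This proves the last assertion. ∎

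Inequalities (5.1) and (5.2) give (1.1).

We next return to all the data of [16] with $c\ge0$. These satisfy (W1) and (W2), and their components extend continuously to the closed pieces or squares. They need not satisfy (A1).

**Proposition 5.1.** *Consider such data, with entries bounded by $\kappa$ in absolute value. Let $0<\beta\le\min\{1,\sigma/2\}$. Let $(\tilde a,\tilde B,\tilde c,\tilde K)$ satisfy the hypotheses of Theorem 4.1, with error bound $\tilde\varepsilon_n^*$. Suppose that all entries of*

$$\tilde a-a,\qquad B-\tilde B,\qquad\tilde c-c,\qquad\tilde K-K$$

*lie in $[0,\beta]$. Then*

$$0\le V(\mathrm{DCLP})-V(\mathrm P_n)\le\tilde\varepsilon_n^*+C_0\beta,$$

*where $C_0$ depends only on $p,q,T,\kappa$ and $\sigma$.*

*Proof.* A dual feasible solution for the modified data is feasible for (DCLP), with no larger objective value. Hence $V(\mathrm{DCLP})\le V(\tilde{\mathrm P}_n)+\tilde\varepsilon_n^*$.

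Every column of $\tilde B$ has an entry at least $\sigma/2$. By the discrete Gronwall inequality, the feasible solutions $x$ of $(\tilde{\mathrm P}_n)$ are bounded independently of $n$ and $\beta$. They therefore satisfy $B_lx_l\le S_l(x)+C_1\beta\mathbf 1$. Define

$$\sigma f_l=C_1\beta+q\kappa h\sum_{k<l}f_k,\qquad x_l'=(x_l-f_l\mathbf 1)^+.$$

Then $f_l\le C_1\beta\sigma^{-1}e^{q\kappa T/\sigma}$.

In each row, either $(B_lx'_l)_i=0$, or (W2) gives $(B_lx'_l)_i\le(B_lx_l)_i-\sigma f_l$. The right-hand side decreases by at most $q\kappa h\sum_{k<l}f_k$ and remains nonnegative. Thus $x'$ is feasible for $(\mathrm P_n)$. Comparing objective values gives $V(\tilde{\mathrm P}_n)\le V(\mathrm P_n)+C_0\beta$. ∎

For every $\beta$, the modified data can be chosen with components that are zero or have Lipschitz logarithms. Then $\tilde\varepsilon_n^*\to0$. Letting $\beta\to0$ recovers the convergence and the absence of a duality gap in [16, Theorem 4.1], for our partitions and $c\ge0$.

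## 6. Computational procedure and examples

### 6.1. Computational procedure

Let $0<\epsilon<1$ be the relative tolerance.

- **Step 1.** Set $N=2q+5$.
- **Step 2.** Solve $(\mathrm P_n)$. If $v\ne0$, solve it also with objective $u$ to obtain $W_n$.
- **Step 3.** Evaluate $\rho_n$. If $2\rho_n>\epsilon$, double $N$ and return to Step 2.
- **Step 4.** Return the step function of an optimal solution of $(\mathrm P_n)$. It is feasible, and its error is at most $\epsilon W_n$.

One may instead solve $(\mathrm Q_n)$ in Step 3 and stop when $V(\mathrm Q_n)-V(\mathrm P_n)\le\epsilon W_n$. This test needs no knowledge of $\omega$, $L$ or $\kappa$, and by Theorem 4.1 it succeeds no later than the first. It is the better choice for small, well-scaled problems, where our unoptimized numerical constants outweigh the exponential in [16].

**Theorem 6.1.** *Suppose that the breakpoints are rational, and that all components of $a,B,c,K$ are nonnegative affine functions with rational coefficients. Suppose that each component of $B$ is either zero or positive on its closed piece, and that $V=V(\mathrm{CLP})<\infty$. Then a feasible step function with objective value at least $(1-\epsilon)V$ can be computed in time polynomial in the input length, $\log(2+V)$ and $1/\epsilon$.*

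*Proof.* Add as breakpoints all points at which a nonconstant component of $B$ equals an integer power of $2$. These are polynomially many rational numbers of polynomial length. On the new pieces, every component of $B$ satisfies $\sup B_{ij}\le2\inf B_{ij}$.

Take $v=0$. If $t\to_\eta\tau$, then $B(\tau)\le(1+\eta)B(t)$. Nonnegative affine functions of one or two variables retain at least the fraction $1-\eta$ of their value. Thus $\omega(\eta)\le-\log(1-\eta)$, and Theorem 5.1(ii) applies with $L=4$.

Extrema of affine functions are vertex values. Hence $\log\kappa$ is polynomially bounded, and the coefficients of $(\mathrm P_n)$, formed with open cells, are rational numbers of polynomial length. In Step 3 use the upper bound $72G_n^2/N$ for $2\rho_n$, with $G_n$ replaced by an integer between $G_n$ and $2G_n$. By (5.2), the procedure stops at a polynomially bounded $N$. Each linear program can be solved in polynomial time [8]. ∎

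### 6.2. Examples

In the first three examples $T=r=1$, so that $n=N$.

**Example 6.1 (sharpness, and comparison with [16]).** Let $\lambda\ge1$, and consider

$$\max\int_0^1z\quad\text{subject to}\quad\lambda^{-1}z(t)\le1+\int_0^tz,\quad z\ge0.$$

Then $V=e^\lambda-1$, and we may take $\omega=0$, $\kappa=1$ and $L=2$. Let $n\ge\lambda^2$.

A feasible step function with steps of arbitrary lengths $h_1,\dots,h_n$ satisfies

$$1+\int_0^1z\le\prod_l(1+\lambda h_l)\le(1+\lambda/n)^n\le e^{\lambda-\lambda^2/(4n)}.$$

Its error is therefore at least $V\log^2(1+V)/(5n)$. Theorem 5.1 gives an upper bound of the same order for $n\le e^\lambda$. Thus no method that returns step functions, on any partition, can improve this dependence on $V$ and $n$.

For the bound in [16, (4.31)], the discrete dual solution is $w_l=\lambda(1+\lambda h)^{n-l}$, and the formula becomes

$$\varepsilon_n=\sum_l\int_{E_l}\lambda hw_l\,e^{\lambda(1-t)}\,dt.$$

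Since $w_l\ge\lambda e^{\lambda(1-t)-3/2}$ on $E_l$, we obtain $\varepsilon_n\ge V^2\log(1+V)/(9n)$. For a fixed small relative tolerance, that bound requires $n$ to be exponential in $\lambda$, whereas $n=O(\lambda^2)$ suffices in Theorem 4.1.

**Example 6.2 (a logarithm of $n$ is necessary).** Maximize $\int_0^1z_2$ subject to $z\ge0$ and

$$\sigma z_1(t)\le t+\int_0^tz_1,\qquad z_2(t)\le\int_0^tz_1,\qquad z_2(t)\le1.$$

For all $\sigma\le1$ we have $\kappa=1$,  $\omega(\eta)\le-\log(1-\eta)$ and $V\le1$. Take $\sigma=h$.

Equality in the first constraint gives $\int_0^tz_1=h(e^{t/h}-1)-t$. This is at least $1$ for $h\log(3n)\le t\le1$, so $V\ge1-h\log(3n)$.

In $(\mathrm P_n)$, induction gives $h\sum_{k\le l}x_{k1}\le h(2^l-l-1)$. Hence $x_{l2}\le\min\{1,h2^{l-1}\}$ and $V(\mathrm P_n)\le1-h(\log_2n-2)$. The error exceeds $0.4\log n/n$ for large $n$.

A bound independent of $\sigma$ therefore cannot have order $1/n$. We do not know whether the second logarithm of $n$ in (1.1), or the powers of $m$ and $L$, can be reduced.

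**Example 6.3 (an ordinary modulus is not enough).** Let $0<\sigma\le1$. Maximize $\int_0^1z$ subject to

$$\sigma z(t)\le(h-t)^++\int_0^tz,\qquad0\le z\le1.$$

The data are bounded by $1$ and have Lipschitz constant at most $1$. The infimum of $(h-t)^+$ on every cell is zero, so $V(\mathrm P_n)=0$.

However, the function equal to $h/2$ on $[0,h/2]$ and to $\min\{1,\frac14h^2e^{(t-h/2)/\sigma}\}$ afterwards is feasible. It shows that $V\ge1/4$ whenever $n\le\frac12e^{1/(8\sigma)}$. For Lipschitz data in general, exponentially many equal cells may really be needed.

**Example 6.4 (the sign of $c$).** Let $T=2$ and $k(s)=2\min\{s,1\}$. Take

$$a=\begin{pmatrix}0\\1\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\0&0\\0&0\end{pmatrix},\qquad K(t,s)=\begin{pmatrix}0&0\\1&k(s)\\1&2-k(s)\end{pmatrix}.$$

Let $c=(1,0,0)^\top$ on $[0,1]$ and $c=(0,-1,-1)^\top$ on $(1,2]$. Conditions (W1) and (W2) hold. The function equal to $(0,1)^\top$ on $[0,1]$ and zero afterwards is feasible, so $V(\mathrm{CLP})=1$.

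Every $(\mathrm P_n)$ is feasible: take $x_l=(1,0)^\top$ for $l\le N$ and zero afterwards. For any feasible $x$, adding the last two constraints in cell $N+1$ gives

$$2\le h\sum_{l\le N}\big(2x_{l1}+(2-2h)x_{l2}\big)\le2-2h^2\sum_{l\le N}x_{l2}.$$

Hence $V(\mathrm P_n)=0$ for all $N$.

Thus feasibility of the discretized problems cannot replace $c\ge0$, either here or in [16, Theorem 4.1]. The proof there uses the sign of $c$ through its Proposition 3.1(ii). The example also gives a negative answer to the question in [16, Section 2] of whether a right-hand side with negative values must make some $(\mathrm P_n)$ infeasible.
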